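# Which Loss Should a Client Report? Critical Temperatures for Entropy-Based Federated Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Federated Learning (FL) methods often weight each client's update by a softmax of its loss. A client that takes several local steps, however, passes through several losses, and existing methods differ in which one they use. We show that this choice decides whether convergence can be guaranteed. On smooth, convex, Lipschitz clients, the loss before local training and the loss after it can each keep the model moving forever, at every temperature. Among all averages of the losses along the local trajectory, exactly one avoids this failure: the running average. We determine its critical temperature exactly. We then allow clients to report any coordinate-free scalar that approximates their loss. A simple correction lowers the critical temperature from second to fourth order in the local step size, and we prove that no report attains a better order. The obstruction is that the update produced by two or more gradient steps need not have an integrating factor.

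## 1 Introduction

In FL, clients train a shared model on their own data and a server combines their updates [1]. Plain averaging can leave some clients with a poor model. To counter this, Wang, Wang, Shi, Karimireddy and Tang [2] derive entropy-based aggregation (EBA), which gives client $i$ a weight proportional to $\exp(\mathrm{loss}_i/\tau)$. Lowering the temperature $\tau$ moves attention toward the worst client.

Their algorithm, FedEBA+, measures "the loss" in two ways. It uses the loss of the locally trained model to aggregate updates, and the loss of the broadcast model to form its fair gradient. The maximum-entropy derivation applies equally to both. This suggests a question: **which loss should a client report?**

The candidates differ only by one round of local progress. Nevertheless, stability depends on how the derivative of the report is aligned with the client's update, and here they behave very differently.

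Let $K$ be the number of local steps and $\gamma$ their total step size. Let $L$ and $G$ be the smoothness and Lipschitz constants.

**Our contributions are the following.**

- We prove that every average of the local losses except one is unstable at every temperature. This includes both choices in [2] (Theorem 5.1).
- The exception is the running average. We find its exact critical temperature, which is of order $\gamma^2LG^2$ for $K\ge2$. Above it, the iterates converge with constant step sizes (Theorem 5.2).
- We give a corrected report that is stable above $\gamma^4L^3G^2/40$. For $K\ge2$ and $\gamma L\le1$, this is optimal up to a constant among all reports, even those computed from the entire loss function (Theorem 5.3).

## 2 Related Work

Loss-dependent weights are combined with local updates in q-FedAvg [3], whose authors describe the combination as a heuristic, and in federated tilted risk minimization [4]. Guarantees for exponential weights with local steps cover the smallest gradient norm with horizon-dependent steps [2], strongly convex losses with decaying steps and a residual error [5], and averaged iterates [6]. These results do not say whether the model settles at a fixed local step size, and our counterexamples do not contradict them.

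The running average itself is not new. Cho, Wang and Joshi [7] use it as an inexpensive proxy in client selection. Relatedly, DRFA [8] updates its weights using losses at a random intermediate model. Our contribution is the uniqueness of the running average and its exact threshold.

With fixed weights, local gradient descent on smooth convex losses is a convergent fixed-point iteration [9]. For quadratics its update is a gradient [10]. Charles and Rush [11] show that this fails for general losses and exhibit cycles with nonconvex clients. We need a stronger, quantitative obstruction: the update is not even a scalar multiple of a gradient. The underlying idea is Carathéodory's integrability criterion from thermodynamics [12]. Finally, Boudou et al. [13] show that non-affine aggregation of gradients destroys cocoercivity. Our positive results show that one additional scalar per client permits adaptive weights that preserve it, even with local steps.

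## 3 Preliminaries and Metrics

**Notations.** Let $\mathcal F$ be the class of convex, $G$-Lipschitz functions on $\mathbb R^d$ with $L$-Lipschitz gradient. Fix $K\ge1$ and $0<\eta\le1/L$, and put
$$\gamma=K\eta,\qquad \tilde L=\frac{L}{1-\eta L/2}\le2L .$$
A client with loss $F$ receives $x$ and computes
$$x_0=x,\qquad g_k=\nabla F(x_k),\qquad x_{k+1}=x_k-\eta g_k,\qquad u_F(x)=x-x_K .$$
Sums over $j,k,l$ run over $0,\dots,K-1$ unless stated otherwise.

**Problem formulation.** Together with $u_F(x)$, the client sends a number $r_F(x)$.

**Definition 3.1 (Report).** Fix $B\ge1$. A *report* assigns to each $F\in\mathcal F$ a locally Lipschitz function $r_F$ such that:

- **(R1)** $r_{F\circ T+c}=r_F\circ T+c$ for every Euclidean isometry $T$ and constant $c$;
- **(R2)** $|r_F-F|\le B\gamma G^2$.

Condition (R1) excludes dependence on coordinates. Condition (R2) asks the report to approximate the loss on the scale of one round's progress. A report may depend on all hyperparameters, including $\tau$.

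The basic examples, all with $B=1$, are the *trajectory averages*
$$r^\nu_F(x)=\sum_{k=0}^{K}\nu_kF(x_k),\qquad \nu\text{ a probability vector}.$$

A *federation* is a family $F_1,\dots,F_m\in\mathcal F$ whose worst loss $\Psi=\max_iF_i$ tends to infinity as $\|x\|\to\infty$. With server step $\beta$, EBA is the iteration
$$x^{t+1}=x^t-\beta V(x^t),\qquad V=\sum_{i=1}^mp_iu_{F_i},\qquad p_i=\frac{e^{r_{F_i}/\tau}}{Z},\qquad Z=\sum_{i=1}^me^{r_{F_i}/\tau}.\tag{1}$$
For $r_F=F(x_K)$, this is FedEBA+ with exact gradients, full participation and alignment coefficient $\alpha=0$.

**Metrics.** We distinguish two mutually exclusive behaviors.

**Definition 3.2.** A report is *stable at $\tau$* if there is $\kappa>0$ such that, for every federation,
$$\langle V(x)-V(x'),x-x'\rangle\ge\kappa\|V(x)-V(x')\|^2\quad\text{for all }x,x'.\tag{2}$$
It is *unstable at $\tau$* if, for every $\bar\beta>0$, there are a federation and a compact set $\mathcal A$ with nonempty interior such that:

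- $V$ has no zero in $\mathcal A$;
- $x\mapsto x-\beta V(x)$ maps $\mathcal A$ into itself for every $0<\beta\le\bar\beta$.

Stability gives convergence from every initial model (Proposition 5.5). Instability rules out convergence from every point of $\mathcal A$, even with varying steps $\beta_t\le\bar\beta$ satisfying $\sum_t\beta_t=\infty$. Indeed, convergence to $x^*\in\mathcal A$ would force $\langle x^t,V(x^*)\rangle\to-\infty$.

## 4 Matching the Report to the Update

### 4.1 A criterion for stability

Move the broadcast model along a line $x+sv$, and write a dot for $d/ds$. All the quantities involved are locally Lipschitz in $s$, so their derivatives exist almost everywhere. For one client, define
$$E=\langle\dot u,v\rangle,\qquad \rho=\langle u,v\rangle-\gamma\dot r .$$
The quantity $E$ measures the restoring effect of local training. The *mismatch* $\rho$ vanishes when the update equals $\gamma\nabla r$.

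**Proposition 4.1.** Suppose that $\rho^2\le4\gamma\tau_0E$ almost everywhere on every line, for every $F\in\mathcal F$. Then the report is stable at every $\tau>\tau_0$, with
$$\kappa=\frac{1-\sqrt{\tau_0/\tau}}{\gamma(\tilde L+G^2/\tau)} .\tag{3}$$

### 4.2 Two reports

The criterion requires the mismatch to vanish whenever $E$ does. Two reports with this property are
$$r^{\rm avg}=\frac1K\sum_kF(x_k),\qquad r^{\rm cor}=\frac1K\sum_k\Big[F(x_k)+\frac\eta2(K-1-k)\|g_k\|^2\Big].$$
Both satisfy (R2) with $B=1$, since $-\gamma G^2\le F(x_k)-F(x)\le0$ and the correction lies in $[0,\gamma G^2/4]$.

**Proposition 4.2.** Their mismatches are
$$\rho^{\rm avg}=\eta^2\sum_{j<k}\langle g_k,\dot g_j\rangle,\qquad \rho^{\rm cor}=\eta^2\sum_{j<k}\langle g_k-g_j,\dot g_j\rangle .\tag{4}$$

Both propositions are proved in Appendix A.

> **Algorithm 1: one round of EBA with a matched report**
> 1. The server broadcasts $x^t$.
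> 2. Each client takes $K$ gradient steps, accumulating $r^{\rm avg}$ or $r^{\rm cor}$.
> 3. Each client returns its update and the accumulated scalar.
> 4. The server applies (1).

Neither report needs an additional gradient evaluation or communication round.

## 5 Analysis of Convergence and Fairness

### 5.1 Convergence analysis

The stability statements hold in every dimension. The instability statements assume $d\ge4$, and in the three theorems 18 clients suffice.

**Theorem 5.1 (Only the running average can be stable).** Every trajectory average other than $r^{\rm avg}$ is unstable at every $\tau>0$. This includes $F(x_K)$ for all $K\ge1$, and $F(x_0)$ for all $K\ge2$.

**Theorem 5.2 (Exact critical temperature).** Let
$$\tau_{\rm avg}=\frac{\eta^2\tilde LG^2(K-1)}{48}\left(K+1+\frac{6(K-1)}{2+\gamma\tilde L}\right)\le\frac{\gamma^2\tilde LG^2}{12}.$$
The running average is stable at every $\tau>\tau_{\rm avg}$, with $\tau_0=\tau_{\rm avg}$ in (3). It is unstable at every $0<\tau<\tau_{\rm avg}$.

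**Theorem 5.3 (Optimal order over all reports).**

1. The report $r^{\rm cor}$ is stable at every $\tau>\tau_{\rm cor}:=\gamma^4L^2\tilde LG^2/80$, with $\tau_0=\tau_{\rm cor}$ in (3).
2. There is $c_B>0$, depending only on $B$, with the following property. If $K\ge2$ and $\gamma L\le1$, then every report is unstable at every
$$0<\tau<c_B\,\gamma^4L^3G^2 .$$

Thus no choice of report keeps EBA stable all the way to the minimax limit $\tau\to0$ while local training is held fixed. The adaptive alignment of FedEBA+ does not remove the failure in Theorem 5.1 either.

**Corollary 5.4.** Consider FedEBA+ [2, Algorithm 1] with exact gradients and full participation. Fix any temperature, server step, alignment coefficient $\alpha\in[0,1)$ and fair angle $\theta>0$. For $d\ge4$, there is a federation on which it fails to converge from an open set of initial models.

Stability is proved in Appendix A, and instability in Appendices B–D.

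### 5.2 Fairness analysis

**Proposition 5.5.** For every report and federation, $V$ has a zero. Every zero $x^*$ satisfies
$$\Psi(x^*)\le\min\Psi+\tau\log m+(1+2B)\gamma G^2 .$$
If (2) holds and $0<\beta<2\kappa$, then (1) converges to a zero from every initial model. Moreover, for every zero $x^*$,
$$\|V(x^t)\|^2\le\frac{\|x^0-x^*\|^2}{\beta(2\kappa-\beta)(t+1)} .$$

All reports therefore share the same worst-client guarantee at equilibrium. They differ in whether an equilibrium is reached.

**Remark 5.6 (No server damping).** Suppose $\gamma L\le1/8$, as in the convergence analysis of [2], and $\tau\ge\gamma G^2$. Then $\gamma\tilde L\le2/15$ and $\tau_{\rm avg}/\tau\le1/90$, so $2\kappa>1.5$. The running average therefore converges with the ordinary server step $\beta=1$.

## 6 Numerical Results

We ran no training experiments. The table evaluates the critical temperatures for $K=10$, in units of $\gamma G^2$.

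| Report | $\gamma L=1$ | $\gamma L=1/8$ |
|---|---|---|
| Before local training | $\infty$ | $\infty$ |
| After local training | $\infty$ | $\infty$ |
| Running average (exact value, rounded) | $0.0566$ | $0.00859$ |
| Corrected report (upper bound) | $0.0132$ | $0.0000246$ |

## 7 Conclusions, Limitations and Future Works

The loss inside the softmax should be matched to the update it multiplies. Among trajectory averages this forces the running average. Among all reports, the best critical temperature is $\Theta(\gamma^4L^3G^2)$ when $K\ge2$ and $\gamma L\le1$.

These are worst-case results for exact gradients and full participation. They show that oscillation persists, but do not show that it causes a large loss. Our positive results concern aggregation without alignment. We leave open the boundary case $\tau=\tau_{\rm avg}$, the best constant in Theorem 5.3, and the optimal report when $\gamma L\gg1$.

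## A Stability Analysis

The appendices use two standard facts [14].

- *Baillon–Haddad.* A convex $L$-smooth function satisfies $\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\ge\|\nabla F(x)-\nabla F(x')\|^2/L$.
- *Moreau envelope.* If $P$ is convex and $G$-Lipschitz, then $F(x)=\min_y\{P(y)+\frac L2\|x-y\|^2\}$ lies in $\mathcal F$. Its gradient is $L(x-y)$, where $y$ is the unique point with $L(x-y)\in\partial P(y)$.

### A.1 Two local estimates

Put $y_k=\dot g_k$. Then $\dot x_k=v-\eta\sum_{j<k}y_j$ and $\dot u=\eta\sum_ky_k$. Baillon–Haddad gives $\langle y_k,\dot x_k\rangle\ge\|y_k\|^2/L$. Hence
$$\begin{aligned}E&=\eta\sum_k\langle y_k,\dot x_k\rangle+\eta^2\sum_{j<k}\langle y_j,y_k\rangle\\&\ge\frac\eta{\tilde L}\sum_k\|y_k\|^2+\frac{\eta^2}2\Big\|\sum_ky_k\Big\|^2=\frac\eta{\tilde L}\sum_{j,l}A_{jl}\langle y_j,y_l\rangle,\end{aligned}\tag{5}$$
where $A=I+\frac{\eta\tilde L}2\mathbf 1\mathbf 1^\top$. In particular, $E\ge0$ and
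$$\|\dot u\|^2\le\eta^2K\sum_k\|y_k\|^2\le\gamma\tilde LE.\tag{6}$$

### A.2 Proof of Proposition 4.1

Index the client quantities by $i$, and let $b_i=\dot r_i-\sum_{i'}p_{i'}\dot r_{i'}$. Then $\sum_ip_ib_i=0$ and
$$\dot V=\sum_ip_i(\dot u_i+b_iu_i/\tau).$$
Put $q_i=E_i+\gamma b_i^2/\tau$. The hypothesis and the AM–GM inequality give $|b_i\rho_i|/\tau\le\sqrt{\tau_0/\tau}\,q_i$. Since $\langle u_i,v\rangle=\gamma\dot r_i+\rho_i$,
$$\langle\dot V,v\rangle=\sum_ip_i(q_i+b_i\rho_i/\tau)\ge\big(1-\sqrt{\tau_0/\tau}\big)\sum_ip_iq_i .$$
By (6), $\|u_i\|\le\gamma G$ and Cauchy–Schwarz,
$$\|\dot u_i+b_iu_i/\tau\|^2\le\gamma(\tilde L+G^2/\tau)\,q_i .$$
Jensen's inequality now gives $\langle\dot V,v\rangle\ge\kappa\|\dot V\|^2$. Integrating along the segment from $x'$ to $x$ and applying Jensen again yields (2). ∎

### A.3 Proof of Proposition 4.2

We have
$$\gamma\dot r^{\rm avg}=\eta\sum_k\langle g_k,\dot x_k\rangle=\langle u,v\rangle-\eta^2\sum_{j<k}\langle g_k,y_j\rangle .$$
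The correction adds $\eta^2\sum_j(K-1-j)\langle g_j,y_j\rangle=\eta^2\sum_{j<k}\langle g_j,y_j\rangle$ to $\gamma\dot r$. ∎

### A.4 Stability in Theorems 5.2 and 5.3

**Running average.** Put $c_j=\sum_{k>j}g_k$, so that $\rho=\eta^2\sum_j\langle c_j,y_j\rangle$. We have
$$A^{-1}=I-\lambda\mathbf 1\mathbf 1^\top,\qquad K\lambda=\frac{\gamma\tilde L}{2+\gamma\tilde L}<1 .$$
Expanding the $c_j$ gives
$$\sum_{j,l}(A^{-1})_{jl}\langle c_j,c_l\rangle=\sum_{k,l}\big(\min(k,l)-\lambda kl\big)\langle g_k,g_l\rangle .$$
The coefficients are nonnegative because $\lambda<1/K$. The sum is therefore at most $G^2S$, where
$$S=\sum_{k,l}\big(\min(k,l)-\lambda kl\big)=\frac{K(K-1)(2K-1)}6-\lambda\frac{K^2(K-1)^2}4 .\tag{7}$$
Cauchy–Schwarz with respect to $A$, together with (5), gives
$$\rho^2\le\eta^3\tilde LG^2S\,E=4\gamma\tau_{\rm avg}E .$$

**Corrected report.** Now take $c_j=\sum_{k>j}(g_k-g_j)$ and $n=K-1-j$. Since $\|g_k-g_j\|\le(k-j)\eta LG$, we have $\|c_j\|\le\eta LG\,n(n+1)/2$. Also
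$$\sum_{n=0}^{K-1}n^2(n+1)^2\le\sum_{n=0}^{K-1}(n+\tfrac12)^4\le K^5/5 .$$
By (4) and (5),
$$\rho^2\le\eta^4\cdot\frac{\eta^2L^2G^2K^5}{20}\cdot\frac{\tilde LE}\eta=4\gamma\tau_{\rm cor}E .$$

Proposition 4.1 applies in both cases. ∎

### A.5 Proof of Proposition 5.5

Convexity and $\|x_k-x\|\le k\eta G$ give, for every $x'$,
$$F(x')\ge F(x_k)+\langle g_k,x'-x_k\rangle\ge F(x)+\langle g_k,x'-x\rangle-2k\eta G^2 .$$
Average this over $k$, and then over clients with weights $p_i(x)$. The entropy of $p$ is at most $\log m$, so
$$\sum_ip_ir_i\ge\tau\log Z-\tau\log m\ge\max_ir_i-\tau\log m.$$
Using (R2) twice, we obtain
$$\Psi(x')\ge\Psi(x)+\frac{\langle V(x),x'-x\rangle}\gamma-\tau\log m-(1+2B)\gamma G^2 .$$
Taking $x'=0$ shows that $\langle V(x),x\rangle>0$ on a large sphere. Brouwer's theorem then gives a zero of $V$. Taking $x=x^*$ gives the fairness bound.

For $\mathcal T=I-\beta V$, condition (2) implies
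$$\|\mathcal Tx-\mathcal Tx'\|^2\le\|x-x'\|^2-\beta(2\kappa-\beta)\|V(x)-V(x')\|^2 .$$
Applied to consecutive iterates, this shows that $\|V(x^t)\|$ is nonincreasing. Applied with $x'=x^*$ and summed, it gives the rate. The iterates are bounded, and their cluster points are zeros. Since the distance to every zero is nonincreasing, the iterates converge. ∎

## B From One Client to a Trapped Federation

Define the weighted update $W_F=e^{r_F/\tau}u_F$, so that $V=\sum_iW_{F_i}/Z$. Where $u_F$ and $r_F$ are differentiable,
$$DW_F=e^{r_F/\tau}M_F,\qquad M_F=Du_F+u_F\nabla r_F^\top/\tau .$$

**Lemma B.1.** Let $d\ge4$. A report is unstable at $\tau$ if both of the following hold.

1. Some $F\in\mathcal F$ depending only on the first three coordinates has $v^\top M_Fv<0$ at some point, for some $v$.
2. Some $F'\in\mathcal F$ has $M_{F'}\ne M_{F'}^\top$ at some point.

*Proof.* Write $x=(z,y)\in\mathbb R^2\times\mathbb R^{d-2}$, and denote the two components of a field by superscripts $z$ and $y$. Let $J$ be the quarter turn of $\mathbb R^2$. By (R1), moving a loss by an isometry moves its weighted update with it. Adding $c$ to a loss multiplies its weighted update by $e^{c/\tau}$.

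**Step 1: an outward spiral.** By (R1), $r_F$ also depends only on the first three coordinates. Thus $M_F$ is supported in its upper-left $3\times3$ block, and we may take $v\in\mathbb R^3$. The compression of $M_F$ to $\mathrm{span}(v,e_4)$ is symmetric with negative trace. The compression of $M_{F'}$ to some plane is nonsymmetric. After applying isometries, we may assume that both points are the origin and both planes are $\{y=0\}$.

Replace each of the two losses by its eight compositions with the maps $(z,y)\mapsto(J^nz,\pm y)$, $0\le n\le3$. The sum of the eight weighted updates commutes with these maps. It therefore vanishes at the origin and is tangent to $\{y=0\}$ along that plane. If $N$ is the compression of the original Jacobian, the derivative of the sum along the plane is
$$2\sum_{n=0}^3J^{-n}NJ^n=4(\operatorname{tr}N)I+4(N-N^\top).$$

Add a large constant to the copies of $F$. The sixteen weighted updates then have a sum $W_0$ satisfying
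$$W_0(z,0)=\big(-az+\omega Jz+o(\|z\|),\,0\big),\qquad a>0,\quad\omega\ne0 .$$
Choose $0<\delta\le G/(2L)$ such that, for $0<\|z\|\le3\delta$,
$$\langle W_0^z(z,0),z\rangle<0,\qquad\langle W_0^z(z,0),Jz\rangle\ne0 .$$

**Step 2: confinement.** Let $\mathcal D=\{(z,0):\|z\|\le2\delta\}$. The seventeenth loss is the Moreau envelope of $G\operatorname{dist}(\cdot,\mathcal D)$, plus a constant $C$. It tends to infinity with $\|x\|$, so the family is a federation.

On the cylinder $\|z\|\le3\delta$, $\|y\|\le\delta$, this client's update is
$$\big(1-(1-\eta L)^K\big)(x-\operatorname{proj}_{\mathcal D}x).$$
Its weighted update is thus $\mu(x)(x-\operatorname{proj}_{\mathcal D}x)$, where $\mu$ is continuous and becomes uniformly large as $C$ grows.

The field $W_0$ is Lipschitz on the cylinder, so $\|W_0^y\|\le\ell\|y\|$ for some $\ell$. For large $C$, the total field $W$ therefore satisfies, for some $C'$,
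$$\langle W^y,y\rangle\ge\|y\|^2,\qquad\|W^y\|\le C'\|y\| .\tag{8}$$
For large $C$, it also satisfies on the planar annulus $\delta\le\|z\|\le3\delta$, $y=0$,
$$W\ne0,\qquad\langle W^z,z\rangle<0\ \text{ if }\|z\|=\delta,\qquad\langle W^z,z\rangle>0\ \text{ if }\|z\|=3\delta .\tag{9}$$
Here $W\ne0$ because the new field is radial on the plane and leaves $\langle W^z,Jz\rangle$ unchanged. By continuity, (9) holds on
$$\mathcal A=\{\delta\le\|z\|\le3\delta,\ \|y\|\le\delta'\}$$
for some $0<\delta'\le\delta$.

**Step 3: invariance.** Consider a step $x-bW(x)$ with $x\in\mathcal A$. By (8), $\|y\|$ does not increase when $b\le2/C'^2$. By (9) and compactness, a sufficiently short step increases $\|z\|$ near the inner boundary and decreases it near the outer boundary. From all other points, a sufficiently short step cannot reach those boundaries. Hence $\mathcal A$ is invariant for all $0<b\le b_0$, for some $b_0>0$.

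Finally, add an eighteenth client with a large constant loss. It leaves $W$ unchanged and makes $Z\ge\bar\beta/b_0$ on $\mathcal A$. Since $\beta V=(\beta/Z)W$, the lemma follows. ∎

**Proof of Theorem 5.1.** If $r^\nu\ne r^{\rm avg}$, there is $j<K$ such that
$$\bar\nu:=\sum_{k\le j}\nu_k\ne\frac{j+1}K .$$
Put $g=\frac G2e_1$ and $n=(e_1+e_2)/\sqrt2$. For small $\delta>0$, prescribe $g_k=g+\delta n$ for $k\le j$ and $g_k=g-\delta n$ for $j<k\le K$. Set $x_0=0$ and $x_{k+1}=x_k-\eta g_k$. Then $\langle n,x_k\rangle$ decreases by at least $\eta G/4$ at each step.

Let $c$ be the midpoint of $\langle n,x_j\rangle$ and $\langle n,x_{j+1}\rangle$, and define
$$F(x)=\langle g,x\rangle+h(\langle n,x\rangle-c),\qquad h'(s)=\max\{-\delta,\min\{Ls,\delta\}\}.$$
For small $\delta$, this loss lies in $\mathcal F$ and is affine with gradient $g_k$ near each $x_k$. At the origin, $Du=0$ and
$$u/\gamma=g+\Big(\frac{2(j+1)}K-1\Big)\delta n,\qquad\nabla r^\nu=g+(2\bar\nu-1)\delta n .$$
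These vectors are linearly independent. Thus $M=u\nabla r^\top/\tau$ is nonsymmetric, and some $v$ satisfies $\langle u,v\rangle=1$ and $\langle\nabla r,v\rangle=-1$. Lemma B.1 applies for every $\tau$. ∎

**Proof of Corollary 5.4.** When the angle between the loss vector and $\mathbf 1$ is at most $\theta$, FedEBA+ replaces $V$ by
$$(1-\alpha)V+\frac{\alpha\eta}m\sum_i\nabla F_i=\frac{1-\alpha}Z\Big(W+\frac{\alpha\eta Z}{(1-\alpha)m}\sum_i\nabla F_i\Big).$$
Take the federation constructed for the report $F(x_K)$. Add $N$ constant losses whose total contribution to $Z$ is at most one.

The perturbation of $W$ is then $O(1/N)$ on $\mathcal A$. Its $y$-component is $O(\|y\|/N)$, because $\sum_iF_i$ is even in $y$ and has a Lipschitz gradient independent of $N$. Step 3 holds, with a common $b_0$, for all sufficiently small perturbations of this form. So the trap persists for large $N$.

Finally, add a large common constant to all losses. This changes neither the weights nor the updates, and makes the angle smaller than $\theta$ throughout $\mathcal A$. ∎

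## C The Temperature Floor

Assume $K\ge2$. Measure lengths in units of $\gamma G/2$ and losses in units of $\gamma G^2/4$. In these units, the local step is $1/K$, the Lipschitz constant is $2$, and the smoothness constant is $\hat L=\gamma L$. The temperature is $\hat\tau=4\tau/(\gamma G^2)$, and (R2) reads $|r-F|\le4B$. The matrix $M$ is unchanged.

We work in $\mathbb R^3$ with coordinates $\xi_1,\xi_2,\xi_3$, and extend functions constantly in the remaining coordinates. Put $T=4B+2$, and let $U$ be the open ball of radius $T+3$ about the origin. All constants in this appendix depend only on $B$. In particular, they are independent of $K$.

### C.1 A client whose update has no integrating factor

**Lemma C.1.** There is $c_0>0$ with the following property. For each $0<\varepsilon\le c_0\min(1,\hat L)$, some $F\in\mathcal F$ satisfies on $U$
$$|F+\xi_3|\le1,\qquad u=-e_3+O(\varepsilon),\qquad Du=O(\varepsilon),$$
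$$\operatorname{curl}u=\sigma\varepsilon^2(\xi_2,-\xi_1,-1)+O(\varepsilon^3),$$
where $u$ is smooth on $U$ and $\sigma=\sigma(K)\in[1/16,1]$.

*Proof.* Let
$$a=\xi_1\cos\xi_3+\xi_2\sin\xi_3,\qquad b=-\xi_1\sin\xi_3+\xi_2\cos\xi_3 .$$
Choose a compactly supported smooth function $\tilde a$ equal to $a$ on the ball of radius $T+6$. Let $h$ be a radial Huber function equal to $\|x\|^2/2$ on a neighborhood of the support of $\tilde a$. For $C=\sup\|\nabla^2\tilde a\|$, the function $\varphi=\tilde a+Ch$ is convex and Lipschitz, with Lipschitz gradient. Set
$$F=-\xi_3+\varepsilon\varphi .$$
For small $c_0$, we have $F\in\mathcal F$ and $|F+\xi_3|\le1$ on $U$. Trajectories starting in $U$ have length at most $2$ and satisfy $x_k=x+\frac kKe_3+O(\varepsilon)$. This gives the estimate for $u$.

With $H_k=\nabla^2\varphi(x_k)$, the chain rule gives
$$\begin{aligned}Du&=I-\Big(I-\frac\varepsilon KH_{K-1}\Big)\cdots\Big(I-\frac\varepsilon KH_0\Big)\\&=\frac\varepsilon K\sum_kH_k-\frac{\varepsilon^2}{K^2}\sum_{j<k}H_kH_j+O(\varepsilon^3).\end{aligned}$$
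The remainder is uniform in $K$, because the terms of degree $n$ have total norm at most $(2C\varepsilon)^n/n!$.

Put $P=\nabla^2a(x)$ and $Q=\nabla^2b(x)$. Since $a(x+se_3)=a(x)\cos s+b(x)\sin s$,
$$H_k=CI+P\cos\tfrac kK+Q\sin\tfrac kK+O(\varepsilon).$$
It follows that
$$Du-Du^\top=\sigma\varepsilon^2(PQ-QP)+O(\varepsilon^3),\qquad\sigma=\frac1{K^2}\sum_{j<k}\sin\frac{k-j}K .$$
Clearly $\sigma\le1$. Using $\sin s\ge s/2$ on $[0,1]$ gives $\sigma\ge(K^2-1)/(12K^2)\ge1/16$.

Let $f=(\cos\xi_3,\sin\xi_3,0)$. Direct differentiation gives
$$Pf=0,\qquad Pe_3=\nabla b,\qquad Q=-fe_3^\top-e_3\nabla a^\top .$$
Hence $PQ-QP=\nabla a\nabla b^\top-\nabla b\nabla a^\top$. The curl corresponding to this antisymmetric matrix is $\nabla b\times\nabla a=(\xi_2,-\xi_1,-1)$. ∎

**Corollary C.2.** For $K\ge2$, condition 2 of Lemma B.1 holds for every report and every temperature.

*Proof.* Take the client of Lemma C.1 with $\varepsilon$ small. By Rademacher's theorem, $r$ is differentiable at some point of $U$. Symmetry of $M$ there would mean $\operatorname{curl}u+\nabla r\times u/\hat\tau=0$, and hence $\langle u,\operatorname{curl}u\rangle=0$. But $\langle u,\operatorname{curl}u\rangle=\sigma\varepsilon^2+O(\varepsilon^3)>0$. ∎

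### C.2 Proof of Theorem 5.3(2)

Take the client of Lemma C.1 with $\varepsilon=c_0\hat L$. Since $\hat L\le1$, we can make $\varepsilon$ as small as needed by decreasing $c_0$. We first show that every report must vary in directions orthogonal to $u$.

Let $\phi(\xi_1,\xi_2)\ge0$ be smooth and radial, with integral one and support in the unit disc. Let $\zeta(\xi_3)$ be smooth, equal to one on $[-T,T]$, zero outside $[-T-1,T+1]$, and monotone on each transition interval. Define
$$w=u\times\nabla(\phi\zeta).$$
This field is bounded, orthogonal to $u$, and compactly supported in $U$. Because $\phi$ is radial,
$$\operatorname{div}w=\langle\nabla(\phi\zeta),\operatorname{curl}u\rangle=-\sigma\varepsilon^2\phi\zeta'+O(\varepsilon^3).$$
We have $|r+\xi_3|\le4B+1$ on $U$, together with
$$\int(-\xi_3)\phi\zeta'\ge2T,\qquad\int\phi|\zeta'|=2 .$$
Integration by parts, which is valid for locally Lipschitz $r$, therefore gives
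$$\int\langle\nabla r,w\rangle=\sigma\varepsilon^2\int r\phi\zeta'+O(\varepsilon^3)\ge2\sigma\varepsilon^2-O(\varepsilon^3)\ge\frac{\varepsilon^2}{16}.\tag{10}$$

Let $\psi$ be a smooth cutoff, compactly supported in $U$ and equal to one on the support of $\phi\zeta$. For $0<s\le1$, set
$$v=w-s\psi\,u/\|u\|^2 .$$
Then $\langle u,v\rangle=-s\psi$. Almost everywhere,
$$\hat\tau\,v^\top Mv=\hat\tau\,v^\top(Du)v-s\langle\nabla r,w\rangle+s^2\big\langle\nabla r,\psi^2u/\|u\|^2\big\rangle .$$
The integral of the first term is at most $C_1\hat\tau\varepsilon$. The integral of the last term is $-s^2\int r\operatorname{div}(\psi^2u/\|u\|^2)$. This is at most $C_2s^2$ for some $C_2\ge1$, because $r$ is bounded on $U$ by a constant depending only on $B$.

Choose $s=\varepsilon^2/(32C_2)$. By (10),
$$\hat\tau\int v^\top Mv\le C_1\hat\tau\varepsilon-\frac{\varepsilon^4}{1024C_2}.$$
If $\hat\tau<\varepsilon^3/(1024C_1C_2)$, then $v^\top Mv<0$ at some point. Lemma B.1 and Corollary C.2 give instability. In the original units, this range is $\tau<c_B\gamma G^2(\gamma L)^3$. ∎

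## D Sharpness in Theorem 5.2

Fix $0<\tau<\tau_{\rm avg}$, which forces $K\ge2$. By Corollary C.2, it remains to verify condition 1 of Lemma B.1. We construct a planar loss for which the inequalities of Appendix A.4 are nearly equalities.

**Choice of derivatives.** Let $c=(K-1-j)_j\in\mathbb R^K$. The computation leading to (7) gives
$$\sup_{t\ne0}\frac{(c^\top t)^2}{t^\top At}=c^\top A^{-1}c=S .$$
We can therefore choose $0<G'<G$ and a vector $t$ with no zero entry such that
$$\bar\rho^{\,2}>4\gamma\tau\bar E,\qquad\text{where}\quad\bar\rho=\eta^2G'c^\top t,\quad\bar E=\frac\eta{\tilde L}t^\top At .\tag{11}$$

For large $N$, put $v=\frac{\bar\rho}{2\gamma G'}e_1+Ne_2$. Choose successively $y_j=t_je_1+s_je_2$ so that
$$\langle y_j,v_j\rangle=\|y_j\|^2/L,\qquad v_j=v-\eta\sum_{l<j}y_l .\tag{12}$$
The equation for $s_j$ has the form $s^2/L-(N+o(1))s+O(1)=0$, so it has a root $s_j=O(1/N)$. Put $n_j=\operatorname{sgn}(t_j)\,y_j/\|y_j\|$. Then
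$$\langle n_j,e_1\rangle>0,\qquad Ln_jn_j^\top v_j=y_j .$$

**Realization by a convex loss.** For small $\delta>0$, and with $\operatorname{sgn}0=0$, define
$$g_j=G'e_1+\delta\sum_l\operatorname{sgn}(l-j)\,n_l,\qquad x_0=0,\qquad x_{j+1}=x_j-\eta g_j,\qquad z_j=x_j-g_j/L .$$
Let $F$ be the Moreau envelope of
$$P(x)=G'\langle e_1,x\rangle+\delta\sum_l|\langle n_l,x-z_l\rangle| .$$
If $G'+K\delta\le G$, then $F\in\mathcal F$.

As $\delta\to0$, we have $z_j-z_l\to(l-j)\eta G'e_1$. Hence, for small $\delta$, the number $\langle n_l,z_j-z_l\rangle$ has the sign of $l-j$ whenever $l\ne j$. For a small vector $h$, the point $z=z_j+h-\langle n_j,h\rangle n_j$ then satisfies
$$L(x_j+h-z)=g_j+L\langle n_j,h\rangle n_j\in g_j+[-\delta,\delta]\,n_j=\partial P(z).$$
Consequently,
$$\nabla F(x_j+h)=g_j+Ln_jn_j^\top h .$$
Thus the $x_j$ form the local trajectory from the origin, and $u$ and $r^{\rm avg}$ are differentiable at the origin. In direction $v$, induction gives $\dot x_j=v_j$ and $\dot g_j=y_j$.

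**Conclusion.** By (12), inequality (5) is an equality. Let first $\delta\to0$ and then $N\to\infty$. We obtain
$$E\to\bar E,\qquad\rho\to\bar\rho,\qquad\langle u,v\rangle\to\bar\rho/2 .$$
By (11),
$$v^\top Mv=E+\frac{\langle u,v\rangle(\langle u,v\rangle-\rho)}{\gamma\tau}\longrightarrow\bar E-\frac{\bar\rho^{\,2}}{4\gamma\tau}<0 .$$
Lemma B.1 completes the proof. ∎
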